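# How Many Assets at a Time? Quantile-Based Portfolio Optimization from Low-Dimensional Marginals

Claude

*Autonomous unpublished manuscript*

## Abstract

Quantile-based scatter matrices assess portfolio risk through two assets at a time. We ask how many assets must be examined jointly to minimize the quantile-based scale of the portfolio return itself. We work at the population level, with $d$ assets, a gross-exposure constraint, bounded $p$-th moments, and a small fixed lower bound on the density near the relevant quantile of every feasible portfolio. For each $p>0$ we determine, up to constant factors, the least $k$ for which the $k$-dimensional marginals guarantee a small excess risk $\varepsilon$. For fixed gross exposure and large $d$, it is of order $\varepsilon^{-(p+1)/p}$ if $p\ge2$, of order $\varepsilon^{-(p+1)/(2p-2)}$ if $1<p<2$, and of order $d^{1-p/2}\varepsilon^{-(p+1)/2}$ if $p\le1$. Thus pairs do not suffice in the worst case, while $o(d)$ assets at a time suffice even when means are infinite. The main tool is a dimension-free inequality for the characteristic functions of sums whose $k$-dimensional marginals agree.

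## 1 Introduction

In mean-variance analysis [1], the joint laws of pairs of assets determine the risk of every portfolio. Together with a gross-exposure constraint, this reduces the optimization of a large portfolio to entrywise estimation of a matrix [2].

Qiu, Han, Liu and Caffo [3] carried this approach over to heavy-tailed returns. They applied the $Q_n$ scale [4] to sums and differences of two assets, following [5], and minimized the resulting quadratic form. They obtained a parametric rate for this form without moment assumptions. For elliptical returns, the form is the squared $Q_n$ scale of the portfolio return. In general it is a surrogate, since the scale of a sum is not determined by pairs. It is natural to ask whether triples, or groups of $k$ assets, close the gap, and how heavy tails affect the required $k$.

Related questions arise in risk aggregation. Bounds on Value-at-Risk under partial dependence information are developed in [6, 7], and [8] studies dependence hidden in a rare event. Expected shortfall given pairwise laws is studied under log-concavity in [9]. Non-integrable vectors with matching lower-dimensional marginals and different constant sums appear in [10]. To our knowledge, this literature gives no sharp rate in $k$ under moment conditions.

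For Boolean vectors, equality of $k$-dimensional marginals is dual to polynomial approximation [11], and symmetric functions are well understood [12, 13, 14]. For bounded returns, matching $k$ moments gives Wasserstein error $O(1/k)$ [15]. Heavy-tailed returns lack these moments. One can instead sample $k$ assets from the portfolio, as in Maurey's argument [16], but this needs a finite mean and turns out to be wasteful.

The closest quantitative results concern quantum computation. The output law of an algorithm making $k/2$ quantum queries to a random vector depends only on its $k$-dimensional marginals [17]. The error of quantum summation of $L_p$-bounded sequences, for $p\ge1$, was studied in [18, 19, 20], and its exponents are those of our quantity $\rho_p^{1/p}$ below. We have not seen these results applied to risk aggregation. Applying them with the usual amplification of the success probability would lose logarithmic factors, and they do not cover $p<1$.

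We make three contributions. First, we bound the difference between the characteristic functions of two sums with common $k$-dimensional marginals. The proof uses the Schwarz lemma. Secondly, we deduce sharp bounds on the distribution of a portfolio return under bounded $p$-th moments, for every $p>0$ and with no logarithmic factors. Thirdly, under an additional density condition, we determine the minimax excess risk of all portfolio rules based on $k$-dimensional marginals. The lower bounds hold for $k$ up to a constant fraction of $d$, which is enough to identify the required $k$ up to constants.

## 2 Background

This section fixes notation and recalls the pairwise method.

### 2.1 Notation

For a random variable $\xi$, let $\|\xi\|_{L_p}:=(\mathbb E|\xi|^p)^{1/p}$. We write $a\wedge b$ and $a\vee b$ for the minimum and maximum, and $I^h$ for the closed $h$-neighborhood of an interval $I$. For random vectors, $\boldsymbol X\sim_k\boldsymbol X'$ means that $(X_j)_{j\in\mathcal J}$ and $(X'_j)_{j\in\mathcal J}$ have the same law whenever $|\mathcal J|\le k$. We use the same symbol for their laws. The constant $C_p$ depends only on $p$ and may change between occurrences.

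### 2.2 Pairwise Quantile-Based Optimization

The quantile-based scale $\sigma^{\rm Q}(Z)$ is the lower $1/4$ quantile of $|Z-\widetilde Z|$, where a tilde denotes an independent copy. For returns $\boldsymbol X\in\mathbb R^d$, the scatter matrix of [3] has entries

$$\mathbf R^{\rm Q}_{jl}:=\tfrac14\big[\sigma^{\rm Q}(X_j+X_l)^2-\sigma^{\rm Q}(X_j-X_l)^2\big].$$

Given a gross-exposure constant $c\ge1$, their oracle portfolio minimizes $\mathbf w^{\mathsf T}\mathbf R^{\rm Q}\mathbf w$ over

$$\mathcal W:=\{\mathbf w\in\mathbb R^d:\mathbf 1^{\mathsf T}\mathbf w=1,\ \|\mathbf w\|_1\le c\}.$$

## 3 Method

Let $\boldsymbol X$ have law $P$. We define the risk and the excess risk of a portfolio by

$$\sigma(\mathbf w;P):=\sigma^{\rm Q}(\mathbf w^{\mathsf T}\boldsymbol X),\qquad \mathcal E(\mathbf w;P):=\sigma(\mathbf w;P)-\min_{\mathbf v\in\mathcal W}\sigma(\mathbf v;P).$$

The minimum exists because lower quantiles are lower semicontinuous under weak convergence.

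A *rule of order $k$* is a map $P\mapsto\widehat{\mathbf w}(P)\in\mathcal W$ such that $\widehat{\mathbf w}(P)=\widehat{\mathbf w}(P')$ whenever $P\sim_kP'$. Rules computed from $\mathbf R^{\rm Q}$ or from the covariance matrix have order 2. Rules that also use co-skewness and co-kurtosis have order 4.

Our upper bound concerns the following rule. Given the $k$-dimensional marginals of $P$, select any law $P'$ having these marginals, and take

$$\widehat{\mathbf w}_k\in\operatorname*{argmin}_{\mathbf w\in\mathcal W}\sigma(\mathbf w;P').\tag{3.1}$$

**Remark 3.1.** No regularity is required of $P'$. The guarantee for (3.1) therefore bounds the model risk of every model that is correctly calibrated on groups of $k$ assets.

**Remark 3.2.** The analysis of (3.1) uses only the $k$-dimensional marginals of $\boldsymbol X-\widetilde{\boldsymbol X}$. By the Cramér–Wold theorem, these are determined by the quantile-based scales, at all quantile levels, of linear combinations of $k$ assets. In this sense (3.1) extends the construction of $\mathbf R^{\rm Q}$.

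## 4 Theoretical Properties

All proofs are in the supplement. We start with the inequality behind the upper bounds.

**Theorem 4.1.** *Let $p\ge2$, and let $k\ge p-1$ be an integer. If $\boldsymbol\xi\sim_k\boldsymbol\xi'$ are random vectors in $\mathbb R^d$ with finite $p$-th moments, then*

$$\Big|\mathbb Ee^{i\sum_j\xi_j}-\mathbb Ee^{i\sum_j\xi'_j}\Big|\le C_p\Big(\frac1k\sum_{j=1}^d\|\xi_j\|_{L_p}\Big)^p.$$

A Taylor expansion gives this bound without the factor $1/k$. The theorem shows that higher-order marginals keep improving the bound after the moments have run out.

We next impose a moment condition, which also fixes the unit of return.

**Condition 1.** *For a given $p>0$, we have $\mathbb E|X_j|^p\le1$ for all $j$.*

For $1\le k\le d$, define

$$\rho_p=\rho_p(k,d):=\begin{cases}k^{-p},&p\ge2,\\[2pt] (k^2\wedge d)^{2-p}/k^2,&1<p<2,\\[2pt] d^{2-p}/(k^2\vee d),&0<p\le1.\end{cases}$$

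Below, $K_0$ is an absolute constant, and $a_p\in(0,1)$ depends only on $p$.

**Theorem 4.2.** *Let $\boldsymbol X\sim_k\boldsymbol X'$ satisfy Condition 1, and let $\|\mathbf w\|_1\le c$. Put $S=\mathbf w^{\mathsf T}\boldsymbol X$ and $S'=\mathbf w^{\mathsf T}\boldsymbol X'$. If $k\ge p-1$, then for every interval $I$ and every $h>0$,*

$$\mathbb P(S\in I)-\mathbb P(S'\in I^h)\le C_p\min\{1,\rho_p\,(c/h)^p\}.\tag{4.1}$$

*If $p>1$, then*

$$\sup_{x\in\mathbb R}\big|\mathbb E(S-x)_+-\mathbb E(S'-x)_+\big|\le C_p\,c\,\rho_p^{1/p}.\tag{4.2}$$

*Both bounds are sharp when $k\le d/K_0$. For each $h$, some such $\boldsymbol X,\boldsymbol X',\mathbf w,I$ satisfy the reverse of (4.1) with $a_p$ in place of $C_p$. The same holds for (4.2).*

Inequality (4.1) controls Value-at-Risk, and (4.2) controls basket option prices. For example, under bounded second moments, the $k$-asset marginals determine the price of every basket call to within $O(c/k)$, whatever the number of assets.

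To pass to the scale $\sigma^{\rm Q}$, we apply the identifiability condition of [3] to feasible portfolios. Fix $\kappa\in(0,1/10]$ and $\eta\in(0,1/2]$.

**Condition 2.** *For every $\mathbf w\in\mathcal W$, the distribution function $F_{\mathbf w}$ of $|\mathbf w^{\mathsf T}(\boldsymbol X-\widetilde{\boldsymbol X})|$ is absolutely continuous on $\{y:|y-\sigma(\mathbf w;P)|\le\kappa\}$, with density at least $\eta$ there.*

Let $\mathcal P$ be the class of laws on $\mathbb R^d$ satisfying Conditions 1 and 2, and set

$$r_k:=\min\big\{1,\ (c^p\rho_p)^{1/(p+1)}\big\}.$$

**Theorem 4.3.** *For every $P\in\mathcal P$, every $1\le k\le d$, and every $P'\sim_kP$, the portfolio (3.1) satisfies*

$$1\wedge\mathcal E(\widehat{\mathbf w}_k;P)\le Cr_k,$$

*where $C$ depends only on $p$, $\kappa$ and $\eta$.*

**Theorem 4.4.** *If $1\le k\le d/K_0$, there are laws $P_+\sim_kP_-$ in $\mathcal P$ such that every $\mathbf w\in\mathcal W$ satisfies*

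$$\mathcal E(\mathbf w;P_+)\vee\mathcal E(\mathbf w;P_-)\ge a_pr_k.$$

Hence, for $k\le d/K_0$, the minimax excess risk of rules of order $k$, truncated at one, is of order $r_k$. Inverting this rate answers our question.

**Theorem 4.5.** *Let $k^*(\varepsilon)$ be the least order of a rule whose excess risk is at most $\varepsilon$ throughout $\mathcal P$. Let $0<\varepsilon<a_p$ and $\Lambda:=c^p/\varepsilon^{p+1}$. Up to factors depending only on $p$, $\kappa$ and $\eta$,*

$$k^*(\varepsilon)\asymp d\wedge k_0(\Lambda),\qquad k_0(\Lambda):=\begin{cases}\Lambda^{1/p},&p\ge2,\\[2pt] \Lambda^{1/(2p-2)}\wedge d^{1-p/2}\Lambda^{1/2},&1<p<2,\\[2pt] d^{1-p/2}\Lambda^{1/2},&0<p\le1.\end{cases}$$

We note four consequences.

1. Once $d\ge2K_0$, every pairwise rule has worst-case excess risk bounded away from zero. More accurate estimation of $\mathbf R^{\rm Q}$ cannot remove this error.
2. For fixed $c$ and small $\varepsilon$, the required order stays bounded in $d$ exactly when $p>1$. It is of order $\sqrt d$ at $p=1$ and remains $o(d)$ for every $p>0$.
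3. Sampling $k$ assets from the portfolio, together with the Marcinkiewicz–Zygmund inequality, gives (4.1) with $\rho_p$ replaced by $k^{-p/2}$ for $p\ge2$ and by $k^{1-p}$ for $1<p<2$. For large $d$, the true required order is the square root of the order that sampling demands.
4. Theorem 4.4 also applies to data. If independent days are observed and at most $k$ assets are recorded each day, the observations have the same law under $P_+$ and $P_-$, for every sample size.

## 5 Examples

We illustrate the results with exact calculations in place of simulations.

### 5.1 Four Assets

The gap between $\mathbf R^{\rm Q}$ and the portfolio scale is already visible for $d=4$. Let $X_1,X_2,X_4$ be independent and uniform on $[0,1]$, and let $X_3$ be the fractional part of $-X_1-X_2$. The four returns are uniform and pairwise independent. Hence $\mathbf R^{\rm Q}=s^2\mathbf I_4$ with $s=1-\sqrt3/2$, and the pairwise oracle selects equal weights.

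The sum $X_1+X_2+X_3$ equals 1 or 2, each with probability $1/2$. So the equally weighted return is uniform on $[1/4,3/4]$ and has scale $s/2$. The portfolio $(1,1,1,0)/3$ has scale zero, although the quadratic form assigns it the larger scale $s/\sqrt3$.

Now add independent $N(0,\tau^2)$ noise to each asset. The law becomes absolutely continuous, i.i.d. draws from it satisfy both conditions of [3], and $\mathbf R^{\rm Q}$ remains a multiple of the identity. The two true scales tend to $s/2$ and $0$ as $\tau\to0$.

### 5.2 Required Orders

Table 1 specializes Theorem 4.5 to long-only portfolios.

Table 1: Order of $k^*(\varepsilon)$ for $c=1$ and small $\varepsilon$. Each entry is capped at $d$.

| $p$ | $4$ | $2$ | $3/2$ | $1$ | $1/2$ |
|---|---|---|---|---|---|
| $k^*(\varepsilon)$ | $\varepsilon^{-5/4}$ | $\varepsilon^{-3/2}$ | $\varepsilon^{-5/2}\wedge d^{1/4}\varepsilon^{-5/4}$ | $\sqrt d/\varepsilon$ | $(d/\varepsilon)^{3/4}$ |

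## 6 Discussion

The pairwise surrogate of [3] can be estimated without tail conditions. Our results show that the tails nevertheless govern how much joint information is needed to optimize the portfolio's own scale. Under Conditions 1 and 2, the required order changes form at $p=2$ and starts to grow with $d$ at $p=1$.

These are worst-case statements about exact marginals. We do not claim that (3.1) can be computed efficiently, and we do not treat sampling error. Smaller classes can behave better. Pairs suffice for elliptical laws, and a dimension-free order suffices to approximate sums of $k$-wise independent symmetric stable variables [21]. The laws in Theorem 4.4 have an atom at zero, so the sharp rate for smooth return distributions remains open.

## References

[1] H. Markowitz. Portfolio selection. *Journal of Finance*, 1952.

[2] J. Fan, J. Zhang, and K. Yu. Vast portfolio selection with gross-exposure constraints. *Journal of the American Statistical Association*, 2012.

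[3] H. Qiu, F. Han, H. Liu, and B. Caffo. Robust portfolio optimization. *NIPS*, 2015.

[4] P. J. Rousseeuw and C. Croux. Alternatives to the median absolute deviation. *Journal of the American Statistical Association*, 1993.

[5] R. Gnanadesikan and J. R. Kettenring. Robust estimates, residuals, and outlier detection with multiresponse data. *Biometrics*, 1972.

[6] P. Embrechts, G. Puccetti, and L. Rüschendorf. Model uncertainty and VaR aggregation. *Journal of Banking & Finance*, 2013.

[7] T. Lux and A. Papapantoleon. Model-free bounds on Value-at-Risk using extreme value information and statistical distances. arXiv:1610.09734.

[8] C. De Vecchi, M. Nendel, and S. Vanduffel. Hidden dependence and aggregate tail risk. arXiv:2606.30193.

[9] Same pairwise distributions, different portfolio tail risk: Bounding expected shortfall and valuing complete observations under log-concavity. arXiv:2612.45625.

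[10] M. Whitmeyer. What to expect when you're expecting. arXiv:2606.30400.

[11] A. Bogdanov, Y. Ishai, E. Viola, and C. Williamson. Bounded indistinguishability and the complexity of recovering secrets. *CRYPTO*, 2016.

[12] R. Paturi. On the degree of polynomials that approximate symmetric Boolean functions. *STOC*, 1992.

[13] R. Špalek. A dual polynomial for OR. arXiv:0803.4516.

[14] M. Bun and J. Thaler. Dual lower bounds for approximate degree and Markov–Bernstein inequalities. arXiv:1302.6191.

[15] W. Kong and G. Valiant. Spectrum estimation from samples. *Annals of Statistics*, 2017.

[16] G. Pisier. Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle*, 1980–1981.

[17] R. Beals, H. Buhrman, R. Cleve, M. Mosca, and R. de Wolf. Quantum lower bounds by polynomials. *Journal of the ACM*, 2001.

[18] S. Heinrich. Quantum summation with an application to integration. arXiv:quant-ph/0105116.

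[19] S. Heinrich and E. Novak. On a problem in quantum summation. arXiv:quant-ph/0109038.

[20] R. Kothari and R. O'Donnell. Mean estimation when you have the source code; or, quantum Monte Carlo methods. arXiv:2208.07544.

[21] D. M. Kane, J. Nelson, and D. P. Woodruff. On the exact space complexity of sketching and streaming small norms. *SODA*, 2010.

# Supplement

## A The Characteristic Function Inequality

We embed the characteristic function in a holomorphic family. Equality of marginals forces a zero of high order, which the Schwarz lemma converts into a bound. For a polynomial $G$, let $\|G\|$ be the sum of the moduli of its coefficients.

**Lemma A.1.** *For each integer $N\ge1$ there are constants $A\ge2$ and $C$ with the following property. Let $k\ge2A$ be an integer. Let $H$ be holomorphic on $\{\operatorname{Re}z>1\}$, with a zero of order at least $k$ at $z=k$. If a polynomial $G$ of degree at most $N$ satisfies*

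$$|H(z)-G(z)|\le\theta|z|^Ne^{\operatorname{Re}z}\qquad(\operatorname{Re}z>1),$$

*then $\|G\|\le C\theta$.*

*Proof.* On the half-plane, $|H(z)z^{-N}e^{-z}|\le\|G\|+\theta$. The map $z\mapsto(k-z)/(k+z-2)$ sends the half-plane conformally onto the unit disc, and sends $k$ to $0$. For real $1<x\le k$, the Schwarz lemma therefore gives

$$|H(x)|\le(\|G\|+\theta)x^Ne^x\Big(\frac{k-x}{k+x-2}\Big)^k\le(\|G\|+\theta)x^Ne^{2-x}.$$

The last step uses $(1-t)/(1+t)\le e^{-2t}$ with $t=(x-1)/(k-1)$.

By equivalence of norms, there is a constant $D_N$ such that $\|Q\|\le D_N\max_{[1,2]}|Q|$ for all polynomials $Q$ of degree at most $N$. Taking $Q(x)=G(Ax)$, we obtain

$$\|G\|\le D_N\max_{[A,2A]}|G|\le D_N(2A)^N\big[e^{2-A}(\|G\|+\theta)+e^{2A}\theta\big].$$

Choose $A$ with $D_N(2A)^Ne^{2-A}\le1/2$ and rearrange. ∎

For $y\in\mathbb R$ and $\operatorname{Re}u>0$, define

$$\psi(u,y):=\frac{iy(1-u^2)}{1-iuy}=u-\frac{u-iy}{1-iuy}.$$

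This choice was suggested by the phases $(1-iy)/(1+iy)$ of Kothari and O'Donnell [20]. The last fraction in the display has real part $(1+y^2)\operatorname{Re}u/|1-iuy|^2>0$. Hence $\operatorname{Re}\psi(u,y)\le\operatorname{Re}u$. Given weights $\lambda_j>0$ with sum one, put

$$\Phi(z,\mathbf y):=\prod_j\exp\{k\lambda_j\psi(z/k,y_j)\}.$$

This function is holomorphic for $\operatorname{Re}z>0$, and $|\Phi(z,\mathbf y)|\le e^{\operatorname{Re}z}$ for all $\mathbf y$.

**Lemma A.2.** *Let $p\ge2$, $q=\lceil p\rceil-1$ and $N=(q+1)(q+3)$. For each $\mathbf y$ there is a polynomial $G_{\mathbf y}$ of degree at most $N$, with coefficients bounded and measurable in $\mathbf y$, such that $G_{\mathbf y}(0)=\exp(ik\sum_j\lambda_jy_j)$ and*

$$|\Phi(z,\mathbf y)-G_{\mathbf y}(z)|\le C_p|z|^Ne^{\operatorname{Re}z}\sum_j\lambda_j|y_j|^p\qquad(\operatorname{Re}z>1).$$

*Proof.* Put $s=(\sum_j\lambda_j|y_j|^p)^{1/p}$ and $\mu_l=\sum_j\lambda_j(iy_j)^l$. If $s>1$, the constant $G_{\mathbf y}=e^{k\mu_1}$, which has modulus one, works. So assume $s\le1$. Then $|\mu_l|\le s$ for $1\le l\le q$.

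Write $u=z/k$ and $v=iuy$. We have

$$\psi(u,y)=\frac{1-u^2}{u}\Big(\sum_{l=1}^qv^l+\frac{v^{q+1}}{1-v}\Big).\tag{A.1}$$

Moreover, $|1-v|\ge|\operatorname{Im}v|=|v|\operatorname{Re}u/|u|$ and $|1-v|=|u|\,|u^{-1}-iy|\ge\operatorname{Re}u/|u|$. Thus $|1-v|\ge(1\vee|v|)/|z|$. Since $q<p\le q+1$,

$$\frac{|v|^{q+1}}{|1-v|}\le|z|\,|v|^p.\tag{A.2}$$

Write $\Phi=e^{k\mu_1}e^{B}$, where $B(z)=k\sum_j\lambda_j\{\psi(u,y_j)-iy_j\}$. Note that $\operatorname{Re}B\le\operatorname{Re}z$. Dropping the remainder in (A.1) replaces $B$ by the polynomial

$$B_0(z)=-\frac{z^2\mu_1}{k}+\Big(1-\frac{z^2}{k^2}\Big)\sum_{l=2}^qk^{2-l}z^{l-1}\mu_l.$$

It has degree at most $q+1$, with $B_0(0)=0$ and $\|B_0\|\le2qs$. By (A.2), $|1-u^2|\le2|z|^2$ and $p\ge2$,

$$|B-B_0|\le2k^{2-p}|z|^{p+2}s^p\le2|z|^{q+3}s^p.$$

In particular, $|B|\vee|B_0|\le(2q+2)s|z|^{q+3}$.

Let $T_q(x)=\sum_{l=0}^qx^l/l!$ and $G_{\mathbf y}=e^{k\mu_1}T_q(B_0)$. Then $\|G_{\mathbf y}\|\le e^{2q}$, and Taylor's formula gives

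$$|\Phi-G_{\mathbf y}|\le|B|^{q+1}e^{\operatorname{Re}z}+|B-B_0|\sum_{l=0}^{q-1}(|B|\vee|B_0|)^l.$$

Since $s^{q+1}\le s^p$, the right side is at most $C_ps^p|z|^Ne^{\operatorname{Re}z}$. ∎

**Proof of Theorem 4.1.** Discard the coordinates that vanish almost surely, and put $\delta=k^{-1}\sum_j\|\xi_j\|_{L_p}$. We may assume $\delta>0$. Take $q,N$ from Lemma A.2 and $A$ from Lemma A.1.

Suppose first that $k<2A$. Since $k\ge q$, the two sums have equal moments up to order $q$. The bound $|e^{ix}-T_q(ix)|\le2|x|^p$ and Minkowski's inequality show that the difference in the theorem is at most $4(k\delta)^p\le4(2A)^p\delta^p$.

Now suppose that $k\ge2A$. Set

$$\lambda_j=\frac{\|\xi_j\|_{L_p}}{k\delta},\qquad Y_j=\frac{\xi_j}{k\lambda_j},\qquad Y'_j=\frac{\xi'_j}{k\lambda_j}.$$

Then $\|Y_j\|_{L_p}=\|Y'_j\|_{L_p}=\delta$. Define

$$H(z)=\mathbb E\Phi(z,\boldsymbol Y)-\mathbb E\Phi(z,\boldsymbol Y'),\qquad G=\mathbb EG_{\boldsymbol Y}-\mathbb EG_{\boldsymbol Y'}.$$

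Because $|\Phi|\le e^{\operatorname{Re}z}$, the function $H$ is holomorphic and may be differentiated under the expectations.

Every factor of $\Phi$ equals one at $z=k$, since $\psi(1,y)=0$. By the Leibniz rule, the $l$-th derivative of $\Phi$ at $z=k$ is a finite sum of terms, each depending on at most $l$ coordinates of $\mathbf y$. These terms are bounded, by Cauchy's estimate. As $\boldsymbol Y\sim_k\boldsymbol Y'$, we get $H^{(l)}(k)=0$ for $0\le l\le k$.

By Lemma A.2, Lemma A.1 applies with $\theta=C_p\delta^p$. Therefore $|G(0)|\le C_p\delta^p$. Finally, $G(0)$ is the difference in the theorem. ∎

## B Upper Bounds

**Lemma B.1.** *In the setting of Theorem 4.2, if $k\ge p-1$, then*

$$D(t):=\big|\mathbb Ee^{itS}-\mathbb Ee^{itS'}\big|\le C_p\rho_p|ct|^p\qquad(t\in\mathbb R).$$

*Proof.* For $p\ge2$, apply Theorem 4.1 to $\xi_j=tw_jX_j$. For $p<2$ and $t\ne0$, we combine three bounds. The first two use the fact that coordinatewise transformations preserve $\sim_k$.

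First, let $\xi_j\in(-\pi,\pi]$ be $tw_jX_j$ reduced modulo $2\pi$. Then $e^{i\sum_j\xi_j}=e^{itS}$ and $\|\xi_j\|_{L_2}\le\pi|tw_j|^{p/2}$. Also $\sum_j|w_j|^{p/2}\le d^{1-p/2}c^{p/2}$. Theorem 4.1 with exponent 2 gives

$$D(t)\le C_p\,d^{2-p}k^{-2}|ct|^p.$$

Secondly, for $1<p<2$, let $M=k^2/|ct|$ and $\xi_j=tw_jX_j1\{|X_j|\le M\}$. Truncation changes each characteristic function by at most $|ct|M^{1-p}$, and $\sum_j\|\xi_j\|_{L_2}\le|ct|M^{1-p/2}$. Theorem 4.1 with exponent 2 now gives

$$D(t)\le C_p|ct|^2M^{2-p}k^{-2}+2|ct|M^{1-p}\le C_pk^{2-2p}|ct|^p.$$

Thirdly, for $p\le1$, we have $|e^{ix}-1|\le2|x|^p$ and $\mathbb E|S|^p\le\sum_j|w_j|^p\le d^{1-p}c^p$, and likewise for $S'$. Hence $D(t)\le4d^{1-p}|ct|^p$.

The smallest applicable bound proves the claim. ∎

**Proof of (4.1).** By monotone convergence, we may assume that $I$ is bounded. Fix a smooth probability density $\chi$ supported on $[-1/2,1/2]$. Let $f$ be the convolution of $1_{I^{h/2}}$ with $h^{-1}\chi(\cdot/h)$. Then $1_I\le f\le1_{I^h}$ and $|\widehat f(t)|\le2|\widehat\chi(ht)|/|t|$. Fourier inversion and Lemma B.1 give

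$$|\mathbb Ef(S)-\mathbb Ef(S')|\le C_p\rho_pc^p\int_{\mathbb R}|t|^{p-1}|\widehat\chi(ht)|\,dt\le C_p\rho_p(c/h)^p.$$

The left side of (4.1) is at most this quantity, and also at most one. ∎

**Proof of (4.2).** If $k<p-1$, then $\rho_p^{1/p}\ge1/p$, and the trivial bound $2c$ suffices. Otherwise, use $\mathbb ES=\mathbb ES'$ and the identities

$$x_+=\frac{x+|x|}2,\qquad |x|=\frac1\pi\int_{\mathbb R}\frac{1-\cos tx}{t^2}\,dt.$$

By Lemma B.1, the left side of (4.2) is at most

$$\frac1{2\pi}\int_{\mathbb R}\frac{\min\{2,C_p\rho_p|ct|^p\}}{t^2}\,dt\le C_p\,c\,\rho_p^{1/p}.$$

The integral converges because $p>1$. ∎

**Proof of Theorem 4.3.** If $k<p-1$ or $r_k=1$, then $r_k$ is bounded below in terms of $p$, and the claim is trivial. Otherwise $c^p\rho_p=r_k^{p+1}$.

Let $\boldsymbol X'$ have law $P'$, and let $F^*_{\mathbf w}$ be the analogue of $F_{\mathbf w}$ under $P'$. The vectors $\boldsymbol X-\widetilde{\boldsymbol X}$ and $\boldsymbol X'-\widetilde{\boldsymbol X}'$ have the same $k$-dimensional marginals. Their coordinates have $p$-th moments at most $2^{p+1}$. After rescaling, apply (4.1) in both directions to symmetric intervals, with $h=r_k$. For a constant $C_1$ depending only on $p$, all $\mathbf w\in\mathcal W$ and all $y$,

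$$F_{\mathbf w}(y-r_k)-C_1r_k\le F^*_{\mathbf w}(y)\le F_{\mathbf w}(y+r_k)+C_1r_k.$$

Put $u=2C_1r_k/\eta$. If $u>\kappa$, then $r_k$ is bounded below and the claim is again trivial. If $u\le\kappa$, write $\sigma=\sigma(\mathbf w;P)$. Condition 2 gives

$$F^*_{\mathbf w}(\sigma-u-r_k)<1/4<F^*_{\mathbf w}(\sigma+u+r_k).$$

Thus $|\sigma(\mathbf w;P')-\sigma(\mathbf w;P)|\le u+r_k$ for every $\mathbf w\in\mathcal W$. It follows that $\mathcal E(\widehat{\mathbf w}_k;P)\le2(u+r_k)$. ∎

## C Lower Bounds

### C.1 Sparse Vectors with Equal Marginals

The next lemma adapts the dual polynomials of Špalek [13] and of Bun and Thaler [14]. We follow them in using translates of scaled squares as nodes, and in adding nodes beside the heaviest one. We also need to control the mean and the limiting weights, so we give a full proof. Rescaling Boolean instances to meet an $L_p$ bound follows [18, 19].

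**Lemma C.1.** *There is an absolute integer $K$ with the following property. For all integers $\ell,m\ge1$ and $n=K\ell m^2$, there are independent random vectors $\boldsymbol U,\boldsymbol V\in\{0,1\}^n$ such that $\boldsymbol U\sim_{\ell m}\boldsymbol V$ and $\mathbb P(U_j=1)\le m^{-2}$ for all $j$. Moreover, $\Delta:=\sum_j(U_j-V_j)$ satisfies*

$$\mathbb P(\Delta=1)\ge0.55,\qquad\mathbb P(|\Delta|\le3)\ge0.99.$$

*Proof. Step 1: locating the heaviest node.* Let $\mathcal I=\{2\}\cup\{j^2:0\le j\le m\}$, and define the set of integers

$$\mathcal S=\{\ell u+a:u\in\mathcal I,\ 0\le a<\ell\}\subset[0,3\ell m^2).$$

It consists of $m+2$ disjoint blocks of size $\ell$. Put $\Pi(s)=\prod_{s'\in\mathcal S\setminus\{s\}}(s-s')$, and let $s_*$ minimize $|\Pi|$ on $\mathcal S$. We show that $s_*\le7000\ell$.

Since $\prod_{j\ge1}(1+j^{-2})<4$,

$$|\Pi(0)|\le(\ell-1)!\prod_{u\in\mathcal I\setminus\{0\}}\{\ell(u+1)\}^\ell\le(\ell-1)!\,\ell^{\ell(m+1)}\{12(m!)^2\}^\ell.$$

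Now let $s=\ell j^2+a$ with $2\le j\le m$. Its own block contributes $a!(\ell-1-a)!\ge2^{-\ell}(\ell-1)!$ to $|\Pi(s)|$. Each other block $u$ contributes at least $\{\ell(|j^2-u|-1)\}^\ell$.

For $l\ne j$ in $\{0,\dots,m\}$, we have $|j^2-l^2|\ge3\vee(j-l)^2$. Using $1-x\ge e^{-3x/2}$ on $[0,1/3]$, we obtain

$$\prod_{l\ne j}(|j^2-l^2|-1)\ge e^{-\pi^2/2}\prod_{l\ne j}|j^2-l^2|=e^{-\pi^2/2}\,\frac{(m+j)!\,(m-j)!}{2}\ge\frac{(m!)^2}{280}.$$

Including the block $u=2$ gives

$$|\Pi(s)|\ge(\ell-1)!\,\ell^{\ell(m+1)}\{(j^2-3)(m!)^2/560\}^\ell.$$

This exceeds $|\Pi(0)|$ when $j\ge82$. Hence $s_*\le7000\ell$.

*Step 2: a product estimate.* Let $\mathcal T=\mathcal S-s_*$ and $\nu(x)=\Pi(s_*)/\Pi(s_*+x)$ for $x\in\mathcal T$. Then $\nu(0)=1$ and $|\nu|\le1$. Define

$$g(t)=\prod_{x\in\mathcal T\setminus\{0\}}(1-t/x)^{-1},\qquad |t|<1.$$

Partial fractions give $g(t)/t=\sum_{x\in\mathcal T}\nu(x)/(t-x)$. Therefore

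$$g(\tfrac12)+g(-\tfrac12)=\sum_{x\in\mathcal T}\frac{2\nu(x)}{1-4x^2}\le2+\sum_{x\in\mathbb Z\setminus\{0\}}\frac2{4x^2-1}=4.$$

The function $g$ is positive and log-convex, with $g(0)=1$. For $|t|\le1/2$, this yields $g(t)\le16^{|t|}$ and $g(t)g(-t)\ge1$. Hence

$$16^{-|t|}\le g(t)\le16^{|t|}\qquad(|t|\le1/2).\tag{C.1}$$

*Step 3: matching moments.* For an integer $L\ge6$, let $\mathcal N=L\mathcal T\cup\{1,2,3\}$, and define the signed measure

$$\omega(t)=\frac{\prod_{x\in\mathcal T\setminus\{0\}}(-Lx)}{\prod_{t'\in\mathcal N\setminus\{t\}}(t-t')},\qquad t\in\mathcal N.$$

It is a multiple of a divided difference, so it annihilates all polynomials of degree at most $|\mathcal N|-2$. Note that $|\mathcal N|-2\ge\ell m$. Its negative and positive parts therefore have equal mass. After normalization, they are the laws of independent variables $J_-$ and $J_+$ whose first $\ell m$ moments agree.

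At $t=0,1,2,3$, the weight $\omega(t)$ equals $g(t/L)$ times $-\frac16,\frac12,-\frac12,\frac16$, respectively. At the remaining nodes,

$$|\omega(Lx)|=\frac{|\nu(x)|}{|(Lx-1)(Lx-2)(Lx-3)|}\le\frac8{|Lx|^3}.$$

By (C.1), as $L\to\infty$, the laws of $J_-$ and $J_+$ converge to

$$\tfrac14\delta_0+\tfrac34\delta_2\qquad\text{and}\qquad\tfrac34\delta_1+\tfrac14\delta_3.$$

The convergence holds in total variation and for the means, uniformly in $\ell$ and $m$. In the limit, $\mathbb P(J_--J_+=1)=9/16$. We can thus fix an absolute $L$ for which

$$\mathbb P(J_--J_+=1)\ge0.55,\qquad\mathbb P(|J_--J_+|\le3)\ge0.99,\qquad\mathbb EJ_\pm\le2.$$

*Step 4: the vectors.* Put $K=7001L$ and $N_\pm=Ls_*+J_\pm$. Then $0\le N_\pm\le3L\ell m^2\le n$ and $\mathbb EN_\pm\le K\ell$. Independently, place $N_-$ ones uniformly at random in $\boldsymbol U$, and $N_+$ ones in $\boldsymbol V$. Then $\Delta=J_--J_+$ and $\mathbb P(U_j=1)\le K\ell/n=m^{-2}$.

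For $|\mathcal J|=a\le\ell m$,

$$\mathbb E\prod_{j\in\mathcal J}U_j=\mathbb E\binom{N_-}{a}\Big/\binom na=\mathbb E\binom{N_+}{a}\Big/\binom na=\mathbb E\prod_{j\in\mathcal J}V_j.$$

These moments determine the marginals, so $\boldsymbol U\sim_{\ell m}\boldsymbol V$. ∎

From now on, let $K_0=4K$.

**Lemma C.2.** *If $k\le d/K_0$, the parameters in Lemma C.1 can be chosen so that*

$$\ell m\ge k,\qquad 2n\le d,\qquad n^p/m^2\le C_p/\rho_p.$$

*Proof.* Take $\ell=\lceil k/m\rceil$, where

$$m=\begin{cases}1,&p\ge2,\\ \lfloor k\wedge d/(K_0k)\rfloor,&1<p<2,\\ \lfloor\sqrt{d/K_0}\wedge d/(K_0k)\rfloor,&p\le1.\end{cases}$$

In each case $m\ge1$ and $km\vee m^2\le d/K_0$. Hence $n\le K(km+m^2)\le d/2$.

For $p\ge2$, we have $n=Kk$. For $1<p<2$, we have $n\le2Kkm$ and $m\ge(k^2\wedge d)/(2K_0k)$. For $p\le1$, we have $n\le d$ and $m\ge d/(2K_0\sqrt{k^2\vee d})$. Substitution gives the last claim in each case. ∎

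We use these parameters in the next two subsections.

### C.2 Sharpness in Theorem 4.2

Recall that $N_-=\sum_jU_j$ and $N_+=\sum_jV_j$. We have $\mathbb P(N_->N_+)\ge0.55$, whereas $\mathbb P(\widetilde N_+>N_+)\le1/2$. Conditioning on $N_+$ yields an integer $x_0\ge0$ with

$$\mathbb P(N_->x_0)-\mathbb P(N_+>x_0)\ge0.05.$$

Let $\zeta$ be an independent Bernoulli($\beta$) variable. Take $\boldsymbol X=M\zeta\boldsymbol U$, $\boldsymbol X'=M\zeta\boldsymbol V$ and $\mathbf w=(c/n)\mathbf 1$, all padded with zeros to dimension $d$. Then $\boldsymbol X\sim_k\boldsymbol X'$, and Condition 1 holds if $\beta M^p\le m^2$.

For (4.1), choose $M=2hn/c$, $\beta=1\wedge(m^2/M^p)$ and $I=[2h(x_0+1),\infty)$. The left side of (4.1) is at least $0.05\beta$. By Lemma C.2, this is at least $a_p\min\{1,\rho_p(c/h)^p\}$.

For (4.2), choose $\beta=1$ and $M=m^{2/p}$. For integers $x$,

$$1\{x>x_0\}=(x-x_0)_+-(x-x_0-1)_+.$$

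So at one of the strikes $cMx_0/n$ and $cM(x_0+1)/n$, the difference in (4.2) is at least $0.025\,cM/n\ge a_pc\rho_p^{1/p}$. ∎

### C.3 Proof of Theorem 4.4

*Construction.* Let $\epsilon=\epsilon_pr_k$, where $\epsilon_p\le10^{-3}$ is chosen below. Put $b=2/3-\epsilon$ and $M=2\epsilon n/c$. On $[0,1]$, define

$$\Gamma(y)=\frac19+\frac23by+b^2\Big(y-\frac{y^2}4\Big)+\frac\epsilon3+2b\epsilon y.$$

Then $1/2\le\Gamma'\le1$ and $\Gamma(0.15)<1/4<\Gamma(0.17)$. Let $y_0$ solve $\Gamma(y_0)=1/4$.

Let $\boldsymbol Y=(\boldsymbol U-\boldsymbol V,\ \boldsymbol V-\boldsymbol U,\ \mathbf 0)\in\mathbb R^d$, and let $Z$ be independent and uniform on $[-1,1]$. Define $P_\pm$ as the law of the mixture

$$\boldsymbol X=\begin{cases}\mathbf 0&\text{with probability }1/3,\\ Z\mathbf 1&\text{with probability }b,\\ (y_0+\epsilon Z)\mathbf 1\pm M\boldsymbol Y&\text{with probability }\epsilon.\end{cases}$$

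Since $\boldsymbol U$ and $\boldsymbol V$ are independent with equal $k$-dimensional marginals, $\boldsymbol Y\sim_k-\boldsymbol Y$. Hence $P_+\sim_kP_-$.

*Condition 1.* We have $|X_j|\le1$ unless the third case occurs with $Y_j\ne0$. Therefore

$$\mathbb E|X_j|^p\le\frac23+\frac{2\epsilon(1+M)^p}{m^2}\le\frac23+2^{p+1}\Big(\epsilon+\frac{\epsilon M^p}{m^2}\Big).$$

By Lemma C.2 and $r_k^{p+1}\le c^p\rho_p$, we have $\epsilon M^p/m^2\le C_p\epsilon_p^{p+1}$. Choose $\epsilon_p$, depending only on $p$, so that the right side of the display is at most one.

*Condition 2.* For $\mathbf w\in\mathcal W$, the portfolio returns in the three cases are $0$, $Z$, and

$$R_\pm=y_0+\epsilon Z\pm M\mathbf w^{\mathsf T}\boldsymbol Y.$$

Let $F^\pm_{\mathbf w}$ denote $F_{\mathbf w}$ under $P_\pm$. Conditioning on the cases of two independent copies gives, for $0\le y\le1$,

$$\begin{aligned}F^\pm_{\mathbf w}(y)=\Gamma(y)&+\frac{2\epsilon}3\Big[\mathbb P(|R_\pm|\le y)-\frac12\Big]+2b\epsilon\Big[\mathbb P(|R_\pm-\widetilde Z|\le y)-y\Big]\\&+\epsilon^2\,\mathbb P(|R_\pm-\widetilde R_\pm|\le y).\end{aligned}\tag{C.2}$$

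Thus $|F^\pm_{\mathbf w}-\Gamma|\le2\epsilon$, and $\sigma(\mathbf w;P_\pm)\in(0.14,0.18)$. The variable $R_\pm$ has a density. So $F^\pm_{\mathbf w}$ is absolutely continuous on $(0,1)$, with density at least $2b/3+b^2/2>1/2$. Hence $P_\pm\in\mathcal P$.

*Every portfolio has large risk under one of the two laws.* The variable $Z$ is symmetric, continuous and independent of $\boldsymbol Y$. Therefore

$$\mathbb P(|R_+|\le y_0)+\mathbb P(|R_-|\le y_0)\le\mathbb P(R_+\le y_0)+\mathbb P(R_-\le y_0)=1.$$

The second bracket in (C.2) is never positive, since $\widetilde Z$ has density at most $1/2$. So $F^\pm_{\mathbf w}(y_0)\le1/4+\epsilon^2$ for at least one sign. For that sign, the density bound gives

$$\sigma(\mathbf w;P_\pm)\ge y_0-2\epsilon^2.\tag{C.3}$$

*Each law admits a portfolio with smaller risk.* Let $\mathbf w^\pm$ give weight $(1\mp c)/(2n)$ to each of the first $n$ assets, weight $(1\pm c)/(2n)$ to each of the next $n$, and weight zero to the rest. The weights sum to one and $\|\mathbf w^\pm\|_1=c$. For this portfolio,

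$$R_\pm=y_0+\epsilon Z-2\epsilon\Delta.$$

Put $y_1=y_0-\epsilon/40$. When $\Delta=1$, we have $|R_\pm|\le y_1$. When $|\Delta|\le3$, we have $|R_\pm|\le1-y_1$, so the event $|R_\pm-\widetilde Z|\le y_1$ has conditional probability exactly $y_1$. By Lemma C.1 and (C.2),

$$F^\pm_{\mathbf w^\pm}(y_1)\ge\frac14-\frac\epsilon{40}+\frac{2\epsilon}3(0.05)-\frac{4\epsilon}3(0.01)(0.17)>\frac14.$$

Hence $\sigma(\mathbf w^\pm;P_\pm)\le y_0-\epsilon/40$. Together with (C.3), this shows that every $\mathbf w\in\mathcal W$ has excess risk at least

$$\epsilon/40-2\epsilon^2\ge\epsilon_pr_k/50$$

under one of the two laws. ∎

### C.4 Proof of Theorem 4.5

For $t>1$, the definitions show that $\rho_p(k,d)\le1/t$ if and only if $k\ge k_0(t)$. Also $k_0(t)\ge1$, and multiplying $t$ by a constant changes $k_0(t)$ by at most a constant factor.

Let $C\ge1$ be the constant of Theorem 4.3. If $k_0(C^{p+1}\Lambda)\le k\le d$, then $Cr_k\le\varepsilon<1$, so (3.1) has excess risk at most $\varepsilon$. For $k=d$, it has excess risk zero. This proves the upper bound.

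Conversely, suppose that a rule of order $k$ has excess risk at most $\varepsilon$ on $\mathcal P$. If $k>d/K_0$, the lower bound holds. Otherwise, the rule returns the same portfolio under $P_+$ and $P_-$, and Theorem 4.4 gives $r_k\le\varepsilon/a_p<1$. Thus $\rho_p\le1/(a_p^{p+1}\Lambda)$, where $a_p^{p+1}\Lambda>1$. It follows that $k\ge k_0(a_p^{p+1}\Lambda)$. ∎
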